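\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\xL}{\hat{x}^{L}}
\newcommand{\xD}{\hat{x}^{DS}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sgn}{\operatorname{sgn}}
\begin{document}

\title{\Large\bf Sharp Cumulative Coherence Conditions for the Prediction Equivalence of the Lasso and the Dantzig Selector}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}~~This paper compares the prediction losses of the Lasso and the Dantzig selector for matrices with $n$ unit columns, Gaussian noise of variance $\sigma^2$, and the common tuning parameter $2\sigma\sqrt{2\log n}$. First, we show that for every matrix, with probability at least $1-\delta$, the loss of the Lasso $\xL$ exceeds that of the Dantzig selector by at most $3\sigma^2\|\xL\|_0+4\sigma^2\log(1/\delta)$. Then we find when the two losses differ by $O(s\sigma^2\log n)$ with high probability, with a constant depending on the cumulative coherence $\mu_1$. The condition is $\mu_1(2s-1)<1$ if the Lasso is $s$-sparse, $\mu_1(s)<s/(2s-1)$ if the Dantzig selector is $s$-sparse, and $\mu_1(3s-1)<1$ if the signal is $s$-sparse. For $s\geq2$, examples with a gap polynomial in $n$ show that the orders $2s-1$ and $3s-1$ cannot be lowered and that the constant $s/(2s-1)$ cannot be raised. In particular, an equivalence theorem of Li and Chen, stated under $\mu_1(s-1)<1$, is false. Last, we prove an oracle inequality for the Lasso and $s$-sparse signals under $\mu_1(3s-1)<1$.

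\section{Introduction}\label{s1}

A basic task in compressed sensing is to estimate $x\in\mathbb{R}^n$ from
\begin{align}\label{model}
b=Ax+z,\qquad z\sim\mathcal{N}(0,\sigma^2I_m),
\end{align}
where $A\in\mathbb{R}^{m\times n}$ has unit columns $A_1,\dots,A_n$. Two standard estimators are the Lasso \cite{T1996} and the Dantzig selector \cite{CT2007},
\begin{align}
\xL&\in\arg\min_\xi\ \lambda\|\xi\|_1+\tfrac12\|b-A\xi\|_2^2,\label{lasso}\\
\xD&\in\arg\min_\xi\ \|\xi\|_1\quad\text{subject to}\quad\|A^*(b-A\xi)\|_\infty\leq\lambda.\label{ds}
\end{align}
Unless stated otherwise, $\lambda=2\sigma\sqrt{2\log n}$. We study the difference of their prediction losses,
$$
\Delta=\|A\xD-Ax\|_2^2-\|A\xL-Ax\|_2^2,
$$
in terms of the following function of Tropp \cite{T2004}.

\begin{definition}
Let $G=A^*A$. The cumulative coherence of $A$ is
$$
\mu_1(k)=\max_i\ \max_{|K|\leq k,\ i\notin K}\ \sum_{j\in K}|G_{ij}|,
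$$
and its coherence is $\mu=\mu_1(1)$.
\end{definition}

Bickel, Ritov and Tsybakov \cite[Section 5]{BRT2009} proved that the two estimators are approximately equivalent under restricted eigenvalue conditions. If $\xL$ is $s$-sparse, they bound $|\Delta|$ by a multiple of $s\sigma^2\log n$. If $\xD$ is $s$-sparse, they obtain a one-sided comparison with a multiplicative constant. Xia and Li \cite{XL2016} treated the robust null space property. Conditions for exact equality of the estimators appear in \cite{MRY2007,JRL2009,AR2010}.

Li and Chen \cite{LC2018} took up the question for cumulative coherence; we refer throughout to the arXiv version. Their Theorem 3.1 asserts that, for every $x$, the condition $\mu_1(s-1)<1$ gives
\begin{align}\label{claim}
|\Delta|\leq\Big(\frac{9}{1-\mu_1(s-1)}+\frac94\Big)s\lambda^2+\frac{4\|\xL_{-\max(s)}\|_1^2}{s}
\end{align}
with probability at least $1-1/(2\sqrt{\pi\log n})$. They also give an oracle inequality for the Dantzig selector under $\mu_1(s-1)+\mu_1(2s-1)<1$, and note that their method may not extend to the Lasso.

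For the Lasso and sparse signals, Ben-Haim, Eldar and Elad \cite{BEE2010} obtained the rate $s\sigma^2\log n$ under $\mu<1/(3s)$, and an oracle inequality under $\mu<1/(4s)$ is given in \cite{LC2018b}. For $\ell_2$-bounded noise, Wang et al.\ \cite{WZWW2018} extended to the Lasso the sharp condition $\mu<1/(2s-1)$ of \cite{CWX2010}. Bellec \cite{B2018} showed that a compatibility condition is necessary for fast Lasso rates.

We determine how far the equivalence extends. First, one half of it needs no condition on $A$ and no factor $\log n$: with probability at least $1-\delta$,
$$
\Delta\geq-3\sigma^2\|\xL\|_0-4\sigma^2\log(1/\delta)
$$
(Theorem \ref{onesided}).

Then we show that the condition for a two-sided bound depends on which vector is sparse. In the table, ``sufficient'' means that $|\Delta|\leq Cs\sigma^2\log n$ with high probability, where $C$ depends only on the cumulative coherence in the condition. The last column is for $s\geq2$, and each entry is proved by an example in which $|\Delta|/\sigma^2$ is at least a positive power of $n$.
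\begin{center}
\begin{tabular}{c|c|c}
$s$-sparse vector & sufficient & insufficient\\ \hline
$\xL$ (Section \ref{s4}) & $\mu_1(2s-1)<1$ & $\mu_1(2s-2)<1$\\
$\xD$ (Section \ref{s5}) & $\mu_1(s)<\frac{s}{2s-1}$ & $\mu_1(k)\leq\theta$, for any fixed $k$ and $\theta>\frac{s}{2s-1}$\\
$x$ (Section \ref{s6}) & $\mu_1(3s-1)<1$ & $\mu_1(3s-2)<1$
\end{tabular}
\end{center}
The first row disproves (\ref{claim}). In that row we also find the size of the worst gap under $\mu_1(2s-1)\leq\theta$. It is zero for $\theta<s/(2s-1)$. For $s/(2s-1)<\theta<1$ it equals
$$
\frac{2\theta-1}{\theta(1-\theta)}\,s\lambda^2
$$
up to absolute constants. This intermediate regime has no counterpart for the ordinary coherence.

Last, we prove an oracle inequality for the Lasso under $\mu_1(3s-1)<1$. At the present value of $\lambda$, it fails under the hypothesis used for the Dantzig selector in \cite{LC2018}.

We use the following notation. The vector $x_S$ is the restriction of $x$ to $S$, and $x_{-\max(s)}$ is $x$ with its $s$ largest entries in modulus set to zero. The all-ones vector and matrix are $\one$ and $J$. We write $g(\xi)=A^*(b-A\xi)$, and call $\xi$ feasible if $\|g(\xi)\|_\infty\leq\lambda$. Finally, $\varepsilon_n=1/\sqrt{\pi\log n}$.

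\section{Preliminaries}\label{s2}

\subsection{The Estimators and the Noise}

A vector $\xi$ solves (\ref{lasso}) if and only if it is feasible and $g_i(\xi)=\lambda\sgn\xi_i$ on its support. Hence $\|\xD\|_1\leq\|\xL\|_1$. With $h=\xD-\xL$, we have $Gh=g(\xL)-g(\xD)$ and
\begin{align}\label{gap}
\Delta=\big\langle h,\ 2A^*z-g(\xL)-g(\xD)\big\rangle.
\end{align}

We need two standard Gaussian facts.
\begin{itemize}
\item[(G1)] Any $n$ centered Gaussian variables with variances at most $\sigma^2$ all lie in $[-\lambda/2,\lambda/2]$ with probability at least $1-\varepsilon_n$.
\item[(G2)] Fix $0<\kappa<1$. Among $n-O(1)$ independent $\mathcal{N}(0,\sigma^2)$ variables, the number exceeding $\kappa\lambda/2+O(\sigma)$ is $n^{1-\kappa^2+o(1)}$ with probability tending to one.
\end{itemize}
The first is a union bound. In the second, the count is binomial with mean $n^{1-\kappa^2+o(1)}$.

\subsection{Properties of Cumulative Coherence}

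By Gershgorin's theorem, every $k$-sparse $v$ satisfies
\begin{align}\label{gersh}
\big|\|Av\|_2^2-\|v\|_2^2\big|\leq\mu_1(k-1)\|v\|_2^2.
\end{align}
The extreme points of $\{v\in[0,1]^{n-1}:\sum v_j\leq k\}$ are indicators of sets of size at most $k$. Therefore, for every $v$ and $i$,
\begin{align}\label{row}
\sum_{j\neq i}|G_{ij}||v_j|\leq\mu_1(k)\max\Big\{\|v\|_\infty,\ \frac1k\sum_{j\neq i}|v_j|\Big\}.
\end{align}

Our first lemma is the main tool for comparing the estimators. It refines the summation argument behind Tropp's exact recovery condition \cite{T2004} by introducing weights.

\begin{lemma}\label{weight}
Let $|T|\leq s$, and let $h\neq0$ satisfy $\|h_{T^c}\|_1\leq\|h_T\|_1$ and $h_i(Gh)_i\leq0$ for all $i\in T$. Then
\begin{itemize}
\item[(i)] $\mu_1(s)\geq s/(2s-1)$;
\item[(ii)] if $\mu_1(2s-1)\leq\theta<1$, then $\theta\|h\|_1\leq2(2\theta-1)s\|h\|_\infty$.
\end{itemize}
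\end{lemma}

\begin{proof}
Put $u_i=|h_i|$, $U=\|h_T\|_1>0$ and $W=\|h_{T^c}\|_1\leq U$. For $i\in T$, let
$$
a_i=\sum_{l\in T\setminus\{i\}}|G_{il}|,\qquad f_i=\sum_{j\notin T}|G_{ij}|u_j.
$$
Then $\sum_{i\in T}f_i\leq\mu_1(s)W$, and the sign hypothesis gives
\begin{align}\label{sub}
u_i\leq\sum_{l\in T\setminus\{i\}}|G_{il}|u_l+f_i,\qquad i\in T.
\end{align}

Suppose that $\mu_1(s)\leq\theta<1$, and that $\alpha>0$ satisfies
\begin{align}\label{budget}
a_i+f_i/\alpha\leq\theta,\qquad i\in T.
\end{align}
We claim that
\begin{align}\label{key}
\theta U\leq(2\theta-1)s\alpha.
\end{align}
At an index maximizing $u_i$ over $T$, (\ref{sub}) and (\ref{budget}) give $(1-a_i)u_i\leq(\theta-a_i)\alpha$. So $u_i<\alpha$ on $T$, and we may define $\phi_i=(1-u_i/\alpha)^{-1}$. Using (\ref{budget}) and then (\ref{sub}), we get
$$
(1-\theta)u_i-f_i/\phi_i\leq(1-a_i)u_i-f_i\leq\sum_{l\in T}|G_{il}|(u_l-u_i).
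$$
Multiply by $\phi_i$ and sum over $T$. By the symmetry of $G$, the right side becomes
$$
-\frac12\sum_{i,l\in T}|G_{il}|(\phi_i-\phi_l)(u_i-u_l)\leq0.
$$
Thus $(1-\theta)\sum_T\phi_iu_i\leq\sum_Tf_i\leq\theta U$. The function $u/(1-u/\alpha)$ is convex on $[0,\alpha)$ and vanishes at zero. Since $|T|\leq s$, Jensen's inequality gives
$$
\sum_T\phi_iu_i\geq\frac{U}{1-U/(s\alpha)},
$$
and (\ref{key}) follows.

For (i), we may assume $\theta:=\mu_1(s)<1$. Then $W>0$, since otherwise summing (\ref{sub}) gives $U\leq\theta U$. Take $\alpha=W$. Condition (\ref{budget}) holds because $f_i\leq W\max_{j\notin T}|G_{ij}|$. As $W\leq U$, (\ref{key}) gives $\theta\leq(2\theta-1)s$, which is (i).

For (ii), take $\alpha=\|h\|_\infty$. The vector equal to $\alpha$ on $T\setminus\{i\}$, to $0$ at $i$, and to $u$ off $T$ has $\ell_1$ norm at most $(s-1)\alpha+W\leq(2s-1)\alpha$. Applying (\ref{row}) to it gives (\ref{budget}). Now use (\ref{key}) and $\|h\|_1\leq2U$.
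\end{proof}

The second lemma adapts the sup-norm argument of Lounici \cite{L2008}.

\begin{lemma}\label{sup}
Let $\mu_1(2s-1)\leq\theta<1$, $|S|\leq s$ and $\tau\geq0$. If $\|h_{S^c}\|_1\leq\|h_S\|_1+2\tau$, then
$$
(1-\theta)\|h\|_\infty\leq\|Gh\|_\infty+\frac{2\theta\tau}{2s-1},\qquad
(1-\theta)\|h\|_1\leq2s\|Gh\|_\infty+4\tau.
$$
\end{lemma}

\begin{proof}
Let $\alpha=\|h\|_\infty=|h_i|$. Then $\|h\|_1\leq2s\alpha+2\tau$, so (\ref{row}) gives
$$
|(Gh)_i|\geq\alpha-\theta\Big(\alpha+\frac{2\tau}{2s-1}\Big).
$$
This is the first bound. Substituting it into $\|h\|_1\leq2s\alpha+2\tau$ gives the second.
\end{proof}

The third lemma is a robust null space property, used only in Section \ref{s6}.

\begin{lemma}\label{clip}
Let $\theta=\mu_1(3s-1)<1$ and $|S|\leq s$. For every $h$,
\begin{align}
\|h_S\|_1&\leq\frac\theta2\|h_{S^c}\|_1+\sqrt{\frac{|S|}{1-\theta}}\,\|Ah\|_2,\label{nsp}\\
\|h\|_2&\leq\frac{\|Ah\|_2}{\sqrt{1-\theta}}+\frac{\sqrt3}{2\sqrt s}\|h_{S^c}\|_1.\label{l2}
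\end{align}
\end{lemma}

\begin{proof}
Put $W=\|h_{S^c}\|_1$. For $t>0$, let $v_i=\sgn(h_i)\min\{|h_i|,t\}$ and $p=h-v$. Then $\|v\|_1\leq st+W$, and $v_i=t\sgn p_i$ on the support of $p$. Hence (\ref{row}) yields
\begin{align}\label{pv}
\langle Ap,Av\rangle\geq\|p\|_1\Big(t-\theta\max\Big\{t,\ \frac{(s-1)t+W}{3s-1}\Big\}\Big).
\end{align}

First take $t=\gamma+\theta W/(2s)$ with $\gamma>0$. The bracket in (\ref{pv}) is at least $(1-\theta)\gamma$. Therefore
$$
\|Ah\|_2^2\geq4\langle Ap,Av\rangle\geq4(1-\theta)\gamma\big(\|h_S\|_1-|S|t\big).
$$
Solving for $\|h_S\|_1$ and taking the infimum over $\gamma$ proves (\ref{nsp}).

If $W=0$, then (\ref{l2}) follows from (\ref{gersh}). Otherwise take $t=W/(2s)$. Now $\langle Ap,Av\rangle\geq0$, so $\|Ap\|_2\leq\|Ah\|_2$. The vector $p$ is $3s$-sparse and $\|v\|_2^2\leq t\|v\|_1\leq3st^2$. Applying (\ref{gersh}) to $p$ proves (\ref{l2}).
\end{proof}

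\section{A One-Sided Bound for Every Matrix}\label{s3}

\begin{theorem}\label{onesided}
Let $A$, $x$ and $\lambda>0$ be arbitrary, and let $0<\delta<1$. With probability at least $1-\delta$, all solutions of (\ref{lasso}) and (\ref{ds}) satisfy
$$
\|A\xL-Ax\|_2^2\leq\|A\xD-Ax\|_2^2+3\sigma^2\|\xL\|_0+4\sigma^2\log(1/\delta).
$$
\end{theorem}

\begin{proof}
Let $F(\xi)=\|A\xi-Ax\|_2^2+2\lambda\|\xi\|_1$, and fix a minimizer $x^\circ$ of $F$. The Lasso minimizes $F(\xi)-2\langle z,A\xi\rangle$. Its optimality condition gives, for every $\xi$,
\begin{align}\label{strong}
F(\xL)+\|A\xL-A\xi\|_2^2\leq F(\xi)+2\langle z,A\xL-A\xi\rangle.
\end{align}
Adding (\ref{strong}) for two noise vectors shows that $v(z)=A\xL-Ax^\circ$ is well defined and $1$-Lipschitz. Take $\xi=x^\circ$ in (\ref{strong}). Since $F(x^\circ)\leq F(\xD)$ and $\|\xD\|_1\leq\|\xL\|_1$, we obtain
\begin{align}\label{onegap}
-\Delta\leq F(\xL)-F(\xD)\leq2\langle z,v\rangle-\|v\|_2^2.
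\end{align}

Let $N(z)$ be the least size of a set $T$ with $A\xL\in\operatorname{span}A_T$. Thus $N(z)\leq\|\xL\|_0$ for every solution. A Lipschitz map has zero derivative almost everywhere on its zero set \cite[Chapter 3]{EG1992}. Apply this, for each $T$, to the component of $A\xL$ orthogonal to $\operatorname{span}A_T$. It follows that the derivative $Dv$ has rank at most $N(z)$ almost everywhere. Its eigenvalues have modulus at most one, so
$$
\big|\det\big(I-\tfrac12Dv\big)\big|\geq2^{-N(z)}.
$$

The map $z\mapsto z-v(z)/2$ is Lipschitz and injective. Let $\varphi$ be the density of $z$. The change of variables formula \cite[Chapter 3]{EG1992} gives
$$
1\geq\int\varphi\big(z-\tfrac12v\big)\big|\det\big(I-\tfrac12Dv\big)\big|\,dz
\geq\mathbb{E}\Big[2^{-N}\exp\Big(\frac{\langle z,v\rangle-\|v\|_2^2/4}{2\sigma^2}\Big)\Big].
$$
By Markov's inequality, with probability at least $1-\delta$,
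$$
2\langle z,v\rangle-\tfrac12\|v\|_2^2\leq4\sigma^2\big(N\log2+\log(1/\delta)\big).
$$
Combine this with (\ref{onegap}) and $4\log2<3$.
\end{proof}

\begin{remark}
In this direction, Theorem \ref{onesided} removes from \cite[Theorem 5.1]{BRT2009} both the restricted eigenvalue condition and the factor $\log n$ multiplying the sparsity. Comparison with the noiseless Lasso $x^\circ$ is also used by van de Geer \cite{vdG2018}. The rank of $Dv$ is the quantity in the degrees-of-freedom formula of \cite{TT2012}. In place of Stein's identity, we used the Gaussian change of variables, as in \cite{R1974}.
\end{remark}

\section{Prediction Loss When the Lasso Is Sparse}\label{s4}

\subsection{Upper Bounds}

The next theorem is deterministic and holds for every $\lambda>0$. For our standard $\lambda$, its noise hypothesis holds with probability at least $1-\varepsilon_n$.

\begin{theorem}\label{Lupper}
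Let $x\in\mathbb{R}^n$ be arbitrary.
\begin{itemize}
\item[(i)] If $\mu_1(s)<s/(2s-1)$ and $\xL$ is $s$-sparse, then $\xL$ is the unique solution of both (\ref{lasso}) and (\ref{ds}).
\item[(ii)] If $\mu_1(2s-1)\leq\theta<1$ and $\|A^*z\|_\infty\leq\lambda/2$, then
$$
|\Delta|\leq\frac{12\lambda\big(s\lambda+\|\xL_{-\max(s)}\|_1\big)}{1-\theta}.
$$
\item[(iii)] If, in addition to the hypotheses of (ii), $\theta\geq1/2$ and $\xL$ is $s$-sparse, then
$$
|\Delta|\leq12\,\frac{2\theta-1}{\theta(1-\theta)}\,s\lambda^2.
$$
\end{itemize}
\end{theorem}

\begin{proof}
Let $h=\xD-\xL$, so that $\|Gh\|_\infty\leq2\lambda$. If $\|A^*z\|_\infty\leq\lambda/2$, then (\ref{gap}) gives $|\Delta|\leq3\lambda\|h\|_1$.

Let $S$ index the $s$ largest entries of $\xL$. From $\|\xD\|_1\leq\|\xL\|_1$ we get the hypothesis of Lemma \ref{sup} with $\tau=\|\xL_{-\max(s)}\|_1$. This proves (ii).

Now let $\xL$ be $s$-sparse and $T=\{i:\xL_ih_i<0\}$. Then $|T|\leq s$ and
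$$
0\geq\|\xL+h\|_1-\|\xL\|_1\geq\|h_{T^c}\|_1-\|h_T\|_1.
$$
For $i\in T$, we have $(Gh)_i=\lambda\sgn\xL_i-g_i(\xD)$. This is zero or has the sign of $\xL_i$, so $h_i(Gh)_i\leq0$. Hence Lemma \ref{weight} applies whenever $h\neq0$.

Under the hypothesis of (i), it forces $h=0$. All Lasso solutions are feasible and have the same $\ell_1$ norm, so they also solve (\ref{ds}) and equal $\xL$. For (iii), combine Lemma \ref{weight}(ii) with the bound $\|h\|_\infty\leq2\lambda/(1-\theta)$ from Lemma \ref{sup}.
\end{proof}

\begin{remark}
Since $\mu_1(k)/k$ is nonincreasing, the condition in (i) follows from Tropp's condition $\mu_1(s-1)+\mu_1(s)<1$. It therefore also follows from $\mu_1(s-1)+\mu_1(2s-1)<1$, and from $\mu<1/(2s-1)$. For earlier equality results of this kind, see \cite{JRL2009,AR2010}.
\end{remark}

\subsection{Lower Bounds}\label{s4.2}

\begin{theorem}\label{Llower}
Let $s\geq2$ and $n\geq2s$. In each case below there are a matrix $A$ with $n$ unit columns and a signal $x$ such that, with probability at least $1-\varepsilon_n$, both estimators are unique, $\xL$ is $s$-sparse, and the stated bound holds.
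\begin{itemize}
\item[(i)] For any $1/(2s-1)<\mu<1$, the matrix has coherence $\mu$ and
$$
\Delta\geq(n-s)\lambda^2.
$$
\item[(ii)] For any $s/(2s-1)<\theta<1$, the matrix has $\mu_1(k)\leq\theta$ for all $k$ and
$$
\Delta\geq\frac16\,\frac{2\theta-1}{\theta(1-\theta)}\,s\lambda^2.
$$
\end{itemize}
\end{theorem}

Both examples come from one family of matrices with $s+q\leq n$ columns. Let $S=\{1,\dots,s\}$ and $0\leq a<1$. Choose unit vectors $A_i$, $i\in S$, with pairwise inner products $-a/(s-1)$. They are linearly independent; let $V$ be their span. The other $q$ columns are
\begin{align}\label{family}
A_j=\frac rs\sum_{i\in S}A_i+B_j,\qquad B_j\perp V,
\end{align}
where $r>0$ and $C=B^*B$ is positive definite with diagonal $1-r^2(1-a)/s$. Then $G$ is invertible, and
$$
G_{ij}=\frac{r(1-a)}s,\qquad G_{jl}=\frac{r^2(1-a)}s+C_{jl}\qquad(i\in S;\ j,l\notin S).
$$
Put $\zeta=B^*z$. For $g=g(\xi)$, let $\bar g$ be the mean of $g_i$ over $S$. Direct computation gives
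\begin{align}
g_{S^c}&=r\bar g\one+C(x-\xi)_{S^c}+\zeta,\label{F1}\\
\sum_{i\in S}\xi_i+r\sum_{j\notin S}\xi_j&=K-\frac{s\bar g}{1-a},\label{F2}
\end{align}
where $K$ does not depend on $\xi$.

Let $E$ be the event that $\|A_S^*z\|_\infty\leq\lambda/2$ and $\|\zeta\|_\infty\leq\lambda/2$. It has probability at least $1-\varepsilon_n$. On $E$, the vector $\xi-x=G^{-1}(A^*z-g(\xi))$ is bounded over all feasible $\xi$, uniformly in $x$. We always take $x_S=L\one$ with $L$ so large that, on $E$, every feasible $\xi$ is positive on $S$.

\begin{lemma}\label{gaplemma}
Suppose that $r>1$, $C\one=\chi\one$, and $C^{-1}$ has nonnegative entries. Let $x_{S^c}=-(r\lambda/\chi)\one$. On $E$, both estimators are unique, $\xL$ has support $S$, and $\Delta\geq q\lambda^2/\chi$.
\end{lemma}

\begin{proof}
The map $\xi\mapsto g(\xi)$ is an affine bijection, and (\ref{F1}) becomes
\begin{align}\label{tail}
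C\xi_{S^c}=r(\bar g-\lambda)\one+\zeta-g_{S^c}.
\end{align}
The point with $g_S=\lambda\one$ and $g_{S^c}=\zeta$ is feasible, has support $S$, and is positive there. It is therefore the Lasso solution, which is unique because $G$ is invertible.

By (\ref{F2}) and (\ref{tail}),
$$
\sum_i\xi_i=K-\frac{s\bar g}{1-a}-\frac{r-1}{\chi}\Big(qr(\bar g-\lambda)+\sum_{j\notin S}(\zeta_j-g_j)\Big).
$$
On the cube $\|g\|_\infty\leq\lambda$, this is uniquely minimized at $g_S=\lambda\one$, $g_{S^c}=-\lambda\one$. At that point $\xi_{S^c}=C^{-1}(\lambda\one+\zeta)\geq0$, so $\|\xi\|_1=\sum_i\xi_i$. Since $\|\xi\|_1\geq\sum_i\xi_i$ always, this point is the unique solution of (\ref{ds}).

Let $h=\xD-\xL$. The two estimators have the same $g_S$, so $Ah=Bh_{S^c}$, and (\ref{F2}) gives $\sum_Sh_i=-r\sum_{S^c}h_j$. Hence (\ref{gap}) yields
$$
\Delta=\sum_{j\notin S}(2r\lambda+\lambda+\zeta_j)h_j\geq2\lambda\sum_{j\notin S}h_j
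=\frac{2\lambda}{\chi}\sum_{j\notin S}(\lambda+\zeta_j)\geq\frac{q\lambda^2}{\chi}.
$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{Llower}]
For (i), take
$$
q=n-s,\qquad a=\frac{s-1}{2s-1},\qquad r=\sqrt{(2s-1)\mu}>1,\qquad C=(1-\mu)I.
$$
The off-diagonal entries of $G$ are $-1/(2s-1)$, $r/(2s-1)$ and $r^2/(2s-1)=\mu$. Apply Lemma \ref{gaplemma} with $\chi=1-\mu$.

For (ii), put $Q=s(2\theta-1)/\theta\in(1,s)$ and $q=\lceil Q\rceil-1$, so that $Q/2\leq q<Q$. Take
$$
a=\theta\Big(1-\frac qs\Big),\qquad r=\frac{\theta}{1-a},\qquad C=I-\frac{r\theta}{s}J.
$$
The bounds on $q$ give $1/2\leq1-a<\theta$, so $1<r<2$. Moreover,
$$
\chi=1-\frac{qr\theta}{s}=(1-\theta)(1+r)\in\big(0,3(1-\theta)\big),\qquad C^{-1}=I+\frac{r\theta}{s\chi}J.
$$
The columns outside $S$ are orthonormal and have inner product $\theta/s$ with each column in $S$. Thus the off-diagonal entries in every row of $|G|$ sum to $\theta$. Lemma \ref{gaplemma} gives $\Delta\geq Q\lambda^2/(6(1-\theta))$.

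Finally, add $n-s-q$ orthonormal columns, orthogonal to the previous ones and carrying zero signal. Both estimators vanish on them if their inner products with $z$ are at most $\lambda/2$ in modulus. By (G1), this and $E$ hold together with probability at least $1-\varepsilon_n$.
\end{proof}

\begin{remark}
Take $1/(2s-1)<\mu<1/(2s-2)$ in (i). Then $\mu_1(2s-2)<1$ and $\mu_1(s-1)<1/2$. When $\xL$ is $s$-sparse, the right side of (\ref{claim}) is less than $21s\lambda^2$. So (\ref{claim}) fails with probability greater than $0.7$ for every $s\geq2$ and $n\geq22s$. The proof in \cite{LC2018} replaces $\|Ah_{\max(s)}\|_2$ by $\|Ah\|_2$, which can be much smaller. Theorem \ref{Lupper}(ii) is a corrected statement.
\end{remark}

\section{Prediction Loss When the Dantzig Selector Is Sparse}\label{s5}

In this case there is no intermediate regime. Below the threshold $s/(2s-1)$ the estimators coincide, and above it the gap can be polynomial in $n$.

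\begin{theorem}\label{Dupper}
Let $\mu_1(s)<s/(2s-1)$ and $\lambda>0$. Almost surely, if (\ref{ds}) has an $s$-sparse solution, then it is the unique solution of both (\ref{lasso}) and (\ref{ds}).
\end{theorem}

\begin{proof}
Let $\xD$ have support $S$ with $|S|\leq s$, and let $T=\{i:|g_i(\xD)|=\lambda\}$. We first show that $|T|\leq s$ almost surely. Otherwise, for some set $K$ of size $s+1$ and some sign vector $\varsigma$,
$$
A_K^*b\in\lambda\varsigma+G_{KS}\mathbb{R}^S.
$$
The right side is a proper affine subspace of $\mathbb{R}^K$, and $A_K^*$ is onto by (\ref{gersh}). So this event has probability zero for each of the finitely many choices of $S$, $K$ and $\varsigma$.

By linear programming duality, there is a vector $w$ supported on $T$ such that
$$
w_ig_i(\xD)\geq0\ \text{ for all }i,\qquad\|Gw\|_\infty\leq1,\qquad(Gw)_j=\sgn\xD_j\ \text{ for }j\in S.
$$
Fix $j\in S$, and put $\epsilon=\sgn\xD_j$ and $T'=T\setminus\{j\}$. Let $h$ be supported on $T'\cup\{j\}$ with $h_j=\epsilon$ and $(Gh)_{T'}=0$. It exists because $G_{T'T'}$ is invertible. Lemma \ref{weight}(i) forces $\|h_{T'}\|_1<1$. Therefore
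$$
0<1-\|h_{T'}\|_1\leq\langle h,Gw\rangle=w_j(Gh)_j=\epsilon w_j\|Ah\|_2^2.
$$
Thus $\epsilon w_j>0$, so $g_j(\xD)=\lambda\epsilon$. This holds for all $j\in S$, so $\xD$ solves (\ref{lasso}). Theorem \ref{Lupper}(i) gives uniqueness.
\end{proof}

\begin{theorem}\label{Dlower}
Fix $s\geq2$, $k\geq1$ and $s/(2s-1)<\theta<1$. There is $\gamma>0$ with the following property. For all large $n$ there are a matrix with $n$ unit columns and $\mu_1(k)\leq\theta$, and a signal $x$, such that with probability tending to one, $\xD$ is unique and $s$-sparse and $\Delta\geq n^\gamma\sigma^2$.
\end{theorem}

\begin{proof}
\textbf{Step 1: The matrix and the signal.}
Choose $\nu>1/(2s-1)$ so close to $1/(2s-1)$ that $s\nu<\theta$ and
$$
1<r:=\frac{s\nu}{1-(s-1)\nu}<\frac{s}{s-1}.
$$
Put $\gamma=(\theta-s\nu)/k$, $d=\sqrt{1-r\nu}>0$ and $c=\sqrt{1-\gamma^2d^2}$.

Index the columns by $0,\dots,n-1$, and let $T=\{1,\dots,s\}$. The columns $A_i$, $i\in T$, have pairwise inner products $-\nu$ and span a space $V$. With an orthonormal basis $e_0,e_{s+1},\dots,e_{n-1}$ of $V^\perp\subset\mathbb{R}^n$, set
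$$
A_0=\frac rs\sum_{i\in T}A_i+de_0,\qquad A_j=\gamma d\,e_0+ce_j\quad(j>s).
$$
Inner products between distinct columns among $A_0,\dots,A_s$ have modulus $\nu$. All other off-diagonal entries of $G$ lie in $[0,\gamma]$. Hence $\mu_1(k)\leq s\nu+k\gamma=\theta$. The matrix $A$ is invertible.

Let $y\in V$ satisfy $\langle A_i,y\rangle=1$ for $i\in T$, and let $S=\{0,2,3,\dots,s\}$. For a large $L$ depending on $n$, define $x$ by
$$
Ax=L\sum_{i\in S}A_i+R,\qquad R=\lambda y-\frac{r\lambda}{d}e_0+M\sum_{j>s}e_j,\qquad cM=\Big(\frac{1-\gamma}2+r\gamma\Big)\lambda.
$$
Then $\langle A_i,R\rangle$ equals $\lambda$ for $i\in T$, $0$ for $i=0$, and $(1-\gamma)\lambda/2$ for $i>s$.

Write $z_j=\langle z,e_j\rangle$ and $H=V\oplus\mathbb{R}e_0$. We work on the event that $|z_j|\leq\lambda/2$ for all $j>s$ and that the projection of $z$ on $H$ has norm at most $\sqrt{\sigma\lambda}=o(\lambda)$. Its probability tends to one.

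\textbf{Step 2: The Dantzig selector.}
The projections of $A_i$, $i\in S$, on $V$ form a basis of $V$. So there is a unique $\xi$ supported on $S$ with $g_T(\xi)=\lambda\one$, and $\xi_i=L+o(\lambda)$ on $S$. It is feasible for large $n$, because $g_0(\xi)=o(\lambda)$ and, uniformly in $j>s$,
$$
g_j(\xi)=(1-\gamma)\lambda/2+cz_j+o(\lambda).
$$

Let $\beta=s(1-1/r)\in(0,1)$, and let $w$ be supported on $T$ with $(Gw)_T=(1-\beta,1,\dots,1)$. The entries of $G_{TT}^{-1}$ are positive, so $w_T>0$. Also $(Gw)_0=r(1-\beta/s)=1$ and $(Gw)_j=0$ for $j>s$. Every feasible $\xi'$ therefore satisfies
$$
\|\xi'\|_1\geq\langle Gw,\xi'\rangle=\langle w,A^*b-g(\xi')\rangle\geq\langle w,A^*b\rangle-\lambda\|w\|_1.
$$
Equality holds exactly when $\xi'$ is nonnegative, is supported on $S$, and has $g_T(\xi')=\lambda\one$. Thus $\xD=\xi$ is unique and $s$-sparse.

\textbf{Step 3: The Lasso.}
Define $\eta\in\mathbb{R}^n$ by
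$$
c^2\eta_j=\big(cz_j-(1-\gamma)\lambda/2\big)_+\quad(j>s),\qquad g_i(\eta)=\lambda\quad(0\leq i\leq s).
$$
The projection of $b-A\eta$ on $H$ is then $\lambda y+(1-r)\lambda e_0/d$. Consequently,
$$
g_j(\eta)=\min\big\{\lambda,\ (1+\gamma)\lambda/2+cz_j\big\}\in[0,\lambda]\qquad(j>s),
$$
and $g_j(\eta)=\lambda$ whenever $\eta_j>0$. Comparing components along $e_0$ and in $V$ gives
$$
L-\eta_0=\frac{\lambda}{d^2}+\gamma\sum_{j>s}\eta_j+o(\lambda),\qquad
\eta_i=L\,1_{\{i\neq1\}}+\frac rs(L-\eta_0)+o(\lambda)\quad(i\in T).
$$
For large $n$ and $L$, all of $\eta_0,\dots,\eta_s$ are positive. Hence $\xL=\eta$.

\textbf{Step 4: The gap.}
Both $A\xD-Ax$ and $A\xL-Ax$ have projections of norm $O(\lambda)$ on $H$. Their components along $e_j$, $j>s$, are $-M$ and $c\eta_j-M$. Since $c^2\eta_j\leq\gamma\lambda/2$, we have $2cM-c^2\eta_j\geq\lambda$. Therefore
$$
\Delta\geq\sum_{j>s}\eta_j(2cM-c^2\eta_j)-O(\lambda^2)\geq\lambda\sum_{j>s}\eta_j-O(\lambda^2).
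$$
Apply (G2) with $\kappa=(1-\gamma)/c$. With probability tending to one, $\eta_j\geq\sigma$ for at least $n^{1-\kappa^2-o(1)}$ indices. Since $\kappa^2\leq(1-\gamma)/(1+\gamma)<1-\gamma$, the theorem follows.
\end{proof}

\section{Sparse Signals and the Oracle Inequality}\label{s6}

\begin{theorem}\label{Supper}
Let $x$ be $s$-sparse and $\theta=\mu_1(3s-1)<1$. With probability at least $1-2\varepsilon_n$,
$$
|\Delta|\leq\frac{11s\lambda^2}{1-\theta}
\qquad\text{and}\qquad
\|\xL-x\|_2^2\leq\frac{200\log n}{(1-\theta)^4}\sum_j\min\{\sigma^2,x_j^2\}.
$$
\end{theorem}

\begin{proof}
We separate large and small coefficients as in \cite{CT2007}, and project the noise off the support as in \cite{T2006,BEE2010}. Let $S=\{j:|x_j|>\lambda\}$ and
$$
\rho^2=\sum_j\min\{\lambda^2,x_j^2\}=|S|\lambda^2+\|x_{S^c}\|_2^2\leq s\lambda^2.
$$
Let $P$ be the projection on $\operatorname{span}A_S$. By (G1), with probability at least $1-2\varepsilon_n$, both $\|A^*z\|_\infty$ and $\|A^*(z-Pz)\|_\infty$ are at most $\lambda/2$. We work on this event.

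The signal $x$ is feasible, and $\|G(\xD-x)\|_\infty\leq3\lambda/2$. Lemma \ref{sup} with $\tau=0$ gives
\begin{align}\label{dsloss}
\|A\xD-Ax\|_2^2\leq\frac{3\lambda}2\|\xD-x\|_1\leq\frac{9s\lambda^2}{2(1-\mu_1(2s-1))}.
\end{align}

Now let $h=\xL-x_S$. The optimality condition gives
$$
\|Ah\|_2^2\leq\langle z+Ax_{S^c},Ah\rangle+\lambda\big(\|h_S\|_1-\|h_{S^c}\|_1\big).
$$
We have $\langle z-Pz,Ah\rangle\leq\frac\lambda2\|h_{S^c}\|_1$. By (\ref{gersh}), $\|Pz\|_2\leq\frac\lambda2\sqrt{|S|/(1-\theta)}$ and $\|Ax_{S^c}\|_2\leq\sqrt2\|x_{S^c}\|_2$. Together with (\ref{nsp}), these give
$$
\|Ah\|_2^2+\frac{(1-\theta)\lambda}2\|h_{S^c}\|_1\leq D\|Ah\|_2,\qquad
D=\frac{3\lambda}2\sqrt{\frac{|S|}{1-\theta}}+\sqrt2\|x_{S^c}\|_2.
$$
Hence $\|Ah\|_2\leq D$ and $\|h_{S^c}\|_1\leq D^2/(2(1-\theta)\lambda)$. By the Cauchy--Schwarz inequality,
$$
D^2\leq\frac{17\rho^2}{4(1-\theta)},\qquad
\|A\xL-Ax\|_2^2\leq\big(D+\sqrt2\|x_{S^c}\|_2\big)^2\leq\frac{41\rho^2}{4(1-\theta)}.
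$$
With (\ref{dsloss}), this proves the bound on $|\Delta|$. Finally, (\ref{l2}) and $\rho\leq\sqrt s\lambda$ yield
$$
\|\xL-x\|_2\leq\|h\|_2+\rho\leq\Big(\frac{\sqrt{17}}2+\frac{17\sqrt3}{16}+1\Big)\frac{\rho}{(1-\theta)^2}\leq\frac{5\rho}{(1-\theta)^2}.
$$
Since $\rho^2\leq8\log n\sum_j\min\{\sigma^2,x_j^2\}$, the proof is complete.
\end{proof}

\begin{theorem}\label{Slower}
Fix $s\geq2$. There are $\mu<1/(3s-2)$ and $\gamma>0$ with the following property. For all large $n$ there are a matrix with $n$ unit columns and coherence $\mu$, and an $s$-sparse signal $x$, such that with probability tending to one,
$$
\Delta\leq-n^\gamma\sigma^2\qquad\text{and}\qquad\|\xL-x\|_2^2\geq n^\gamma\sigma^2.
$$
\end{theorem}

\begin{proof}
In the family (\ref{family}), take
$$
q=n-s,\qquad a=(s-1)\mu,\qquad r=\frac{s\mu}{1-a},\qquad C=c^2I,\qquad c^2=1-r\mu.
$$
At $\mu=1/(3s-2)$ we have $r=s/(2s-1)<1$ and
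$$
1-4(1-r)^2=\frac{4s-3}{(2s-1)^2}>\frac1{2s-1}>r\mu.
$$
So we may fix a slightly smaller $\mu$ for which $r<1$ and $\kappa:=2(1-r)/c<1$. The off-diagonal entries of $G$ are $-\mu$, $\mu$ and $r\mu$, so the coherence is $\mu$.

Let $x_S=L\one$ and $x_{S^c}=0$. On $E$, consider the feasible point with $g_S=\lambda\one$ and $g_j=\min\{\lambda,r\lambda+\zeta_j\}$ for $j\notin S$. By (\ref{F1}), it has
$$
c^2\xi_j=\big(\zeta_j-(1-r)\lambda\big)_+,\qquad j\notin S.
$$
It satisfies the optimality condition, so it is $\xL$. The variables $\zeta_j/c$ are independent $\mathcal{N}(0,\sigma^2)$. By (G2), with probability tending to one,
$$
c^2\sum_{j\notin S}\xi_j^2\geq n^{1-\kappa^2-o(1)}\sigma^2.
$$
The left side is a lower bound for both $\|A\xL-Ax\|_2^2$ and $\|\xL-x\|_2^2$.

On the other hand, $\mu_1(2s-1)\leq(2s-1)/(3s-2)<1$. So (\ref{dsloss}), which needs only this and $\|A^*z\|_\infty\leq\lambda/2$, bounds the loss of $\xD$ by $O(\sigma^2\log n)$. Any $0<\gamma<1-\kappa^2$ therefore works.
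\end{proof}

\begin{remark}
These matrices satisfy $\mu_1(3s-2)<1$ and $\mu_1(s-1)+\mu_1(2s-1)<1$. Thus, at $\lambda=2\sigma\sqrt{2\log n}$, the Lasso has no oracle inequality under the hypothesis of \cite[Theorem 4.1]{LC2018}.
\end{remark}

\begin{remark}
The examples in Theorems \ref{Llower}, \ref{Dlower} and \ref{Slower} can be realized as square matrices, but they extend to $m<n$. Use only a fixed fraction of the $n$ columns for the example. Place the other columns, with zero signal, in an orthogonal space of dimension $O(\log n)$, with coherence below any prescribed constant; random unit vectors suffice. Both programs split over the two blocks, and both estimators vanish on the second block with probability tending to one. This changes $n-s$ by a constant factor and leaves the exponents unchanged. So, for large $n$, the ratio $m/n$ can be made arbitrarily small.
\end{remark}

\section{Conclusions and Discussion}\label{s7}

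We have shown that the prediction equivalence of the Lasso and the Dantzig selector is asymmetric. With high probability, a sparse Lasso solution is never much worse than the Dantzig selector, whatever the matrix (Theorem \ref{onesided}). A two-sided bound holds under $\mu_1(2s-1)<1$, $\mu_1(s)<s/(2s-1)$ or $\mu_1(3s-1)<1$, according as the Lasso, the Dantzig selector or the signal is $s$-sparse. For $s\geq2$, these conditions are sharp in the sense of the table in Section \ref{s1}.

Several points are not settled here. The order $3s-1$ is tied to $\lambda=2\sigma\sqrt{2\log n}$, and we have not treated other tunings in that case. We have not analysed the boundary case $\mu_1(s)=s/(2s-1)$ for exact equality. The signals in Theorems \ref{Llower} and \ref{Dlower} are not assumed sparse, as is also the case in (\ref{claim}). Finally, Theorems \ref{Lupper}(iii) and \ref{Llower}(ii) differ by a factor of $72$, and the exact constant remains open.

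\end{document}
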